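\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cS}{\mathcal{S}_{\bm{x}^*,\delta}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for Zeroth-Order Power Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu's method GS-PowerHP maximizes a non-convex function $f:\R^d\to\R$ by stochastic gradient ascent on $F_{N,\sigma}(\bmu)=\E_{\bx\sim\mathcal{N}(\bmu,\sigma^2I_d)}[e^{Nf(\bx)}]$ while the radius $\sigma$ decays. Its main convergence theorem bounds a weighted sum of expected squared gradients. The existing proof first estimates the Lipschitz constant of $\nabla F_{N,\sigma}$ and then uses it to control the remainder of a first-order expansion.

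We show that both steps can be omitted. Moving the center of a Gaussian multiplies its density by an exponential, and $e^{Nf}$ is positive, so the ascent inequality follows from $e^y\ge 1+y$. The resulting proof takes a few lines, allows any deterministic schedule of radii, and lowers the coefficient $2d^2$ in the theorem to $d/2$. We also give a short proof of the accompanying global guarantee, in the form of mean-square convergence of the last iterate to a neighborhood of the maximizer.
\end{abstract}

\section{Introduction}
Zeroth-order methods search for the optimum of $f:\R^d\to\R$ using function values only. Many of them replace $f$ by a Gaussian average, whose gradient can be estimated from samples \cite{Nesterov2017}. Single-loop homotopy methods also shrink the radius of this average at every step \cite{Iwakiri2022}.

GS-PowerOpt \cite{PowerOpt} exponentiates the objective before averaging, and works with
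\begin{equation}
\label{surrogate}
F_{N,\sigma}(\bmu):=\E\big[e^{Nf(\bmu+\sigma\bZ)}\big],\qquad \bZ\sim\mathcal{N}(\bm{0},I_d).
\end{equation}
For a large power $N$, the stationary points of \eqref{surrogate} in a given bounded region are close to the global maximizer $\bx^*$ of $f$. GS-PowerHP \cite{PowerHP} combines this surrogate with a decaying radius. Its convergence rate and iteration complexity both come from one inequality, \cite[Theorem 2]{PowerHP}, which bounds the accumulated squared gradients along the iteration.

That inequality is proved in \cite{PowerHP} as it would be for a general smooth objective. A Lipschitz constant for $\nabla F_{N,\sigma}$ is imported from \cite{PowerOpt}, the surrogate is expanded by the mean value theorem, and the remainder is estimated. However, only a lower bound on the surrogate is needed, and its integrand is positive. Such a bound can be obtained inside the expectation, without comparing gradients at two points.

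\textbf{Contributions.}
\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem 2]{PowerHP} with no smoothness estimate and no remainder term. It yields a stronger statement (Theorem \ref{main}), in which the radii are arbitrary and $2d^2$ becomes $d/2$.
\item For the same algorithm and learning rates, the iteration complexity improves from $\mathcal{O}_N((d^2\varepsilon^{-1}b^{-2})^{2/(1-2\gamma)})$ to $\mathcal{O}_N((d\varepsilon^{-1}b^{-2})^{2/(1-2\gamma)})$ (Corollary \ref{complexity}).
\item We prove the global results \cite[Theorem 3 and Corollary 3]{PowerHP} as well, the second for the last iterate and with a rate (Theorem \ref{inward} and Corollary \ref{global}).
\end{enumerate}

\textbf{Novelty.} The lower bound we use is classical in the theory of mean shift. What we add is the observation that it replaces the whole smoothness analysis of GS-PowerHP. The second-moment bound, the comparison of consecutive radii, and the final summation are the same as in \cite{PowerHP}. Each takes one line and is included in our proof.

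\section{Related Works}
The closest analyses are \cite{PowerOpt,PowerHP} and two successors. Jang et al.\ \cite{Jang2026} treat more general kernels and transforms at a fixed radius, and Xu \cite{Prog} treats a first-order variant with an increasing power. All four pass through a Lipschitz constant for the gradient of the surrogate. The inequality in \cite{Jang2026} still has a coefficient of order $d^2$, although dividing the learning rate by $d$ gives there the same order of complexity as our Corollary \ref{complexity}. One can also sharpen this route through the standard Gaussian formula for the Hessian. That requires a second differentiation under the integral, an operator-norm bound, and Taylor's theorem, none of which is used here.

Bounding a kernel from below by a tangent to its convex profile is the usual way to show that mean shift increases a density estimate \cite{Comaniciu2002,Fashing2005,Yamasaki2023}. Our inequality \eqref{minorant} is this bound for the Gaussian kernel, with the measure $e^{Nf(\bx)}d\bx$ in place of the data. Related arguments are the expectation-maximization bound of Dayan and Hinton \cite{Dayan1997} and the descent lemma for Laplace functionals of Andrieu et al.\ \cite[Section 4.2]{Andrieu2024}.

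The summation argument is standard for non-convex stochastic gradient methods \cite{Ghadimi2013}, and the comparison of radii appears in \cite[Lemma 3.3]{Iwakiri2022}. Our proof of Theorem \ref{inward} is a compact form of the Laplace-type argument of \cite{PowerOpt}. Corollary \ref{global} uses the squared-distance recursion of classical stochastic approximation \cite{Robbins1951,Chung1954}.

\section{The Method: GS-PowerHP}
Let $f$ be continuous with a global maximizer $\bx^*$. For $N>0$ we abbreviate
\[
g:=e^{Nf},\qquad A:=e^{Nf(\bx^*)},\qquad F_\sigma:=F_{N,\sigma},
\]
so that $0<g\le A$ and $0<F_\sigma\le A$. Fix a batch size $K\ge1$, a point $\bmu_0\in\R^d$, learning rates $\alpha_t$, and radii $s_t>0$, all deterministic. With independent standard Gaussian vectors $\bZ_{t,k}$, the iteration is
\begin{equation}
\label{iteration}
\bmu_{t+1}=\bmu_t+\alpha_ts_{t+1}\bv_t,\qquad
\bv_t:=\frac1K\sum_{k=1}^K g(\bmu_t+s_{t+1}\bZ_{t,k})\,\bZ_{t,k},\qquad t\ge0.
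\end{equation}
GS-PowerHP \cite[Eq.\ (3)]{PowerHP} is the case
\begin{equation}
\label{schedule}
s_t=\sigma_0\beta^t+b,\qquad \sigma_0,b>0,\quad \beta\in[0,1).
\end{equation}
We write $s_t$ for the radius to keep $s_0=\sigma_0+b$ distinct from the parameter $\sigma_0$.

The ratio of the densities of $\mathcal{N}(\bu,I_d)$ and $\mathcal{N}(\bm{0},I_d)$ at $\bm{z}$ is $e^{\langle\bu,\bm{z}\rangle-\|\bu\|^2/2}$. Therefore, for all $\bmu,\bu\in\R^d$ and $\sigma>0$,
\begin{equation}
\label{shift}
F_\sigma(\bmu+\sigma\bu)=\E\Big[g(\bmu+\sigma\bZ)\,e^{\langle\bu,\bZ\rangle-\|\bu\|^2/2}\Big].
\end{equation}
For $\|\bu\|\le1$, the $\bu$-gradient of the integrand is dominated by the integrable variable $A(1+\|\bZ\|)e^{\|\bZ\|}$. So $F_\sigma$ is differentiable, and at $\bu=\bm{0}$ we get the formula on which the method is based:
\begin{equation}
\label{gradient}
\sigma\nabla F_\sigma(\bmu)=\E[g(\bmu+\sigma\bZ)\,\bZ].
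\end{equation}

\section{Convergence Analysis}
Subsection \ref{sec-stationary} states the main theorem and the rates it implies. Subsection \ref{sec-global} turns to the global maximizer. All proofs are in Appendix \ref{proofs}, and none relies on a result from the cited papers.

\subsection{Assumptions}
The hypotheses are those of \cite{PowerHP}, with the same numbering.

\begin{assumption}
\label{coercive}
The function $f$ is continuous, tends to $-\infty$ as $\|\bx\|\to\infty$, and attains its maximum at exactly one point $\bx^*$.
\end{assumption}

\begin{assumption}
\label{lipschitz}
$|f(\bx)-f(\bm{y})|\le L_f\|\bx-\bm{y}\|$ for all $\bx,\bm{y}\in\R^d$.
\end{assumption}

\begin{assumption}
\label{rates}
The learning rates $\alpha_t$ are positive and square-summable, and their sum diverges.
\end{assumption}

\subsection{Convergence to Stationarity of the Surrogate}
\label{sec-stationary}

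\begin{theorem}
\label{main}
Let Assumptions \ref{coercive} and \ref{lipschitz} hold, and put $C:=NAL_f\sqrt d$. For every $T\ge1$, the iterates \eqref{iteration} satisfy
\begin{equation}
\label{main-bound}
\sum_{t=0}^{T-1}\alpha_ts_{t+1}^2\E\|\nabla F_{s_{t+1}}(\bmu_t)\|^2
\le A-F_{s_0}(\bmu_0)+\frac d2A^3\sum_{t=0}^{T-1}\alpha_t^2+C\sum_{t=0}^{T-1}|s_{t+1}-s_t|.
\end{equation}
\end{theorem}

Under \eqref{schedule}, the last term equals $\sigma_0C(1-\beta)\sum_{t=0}^{T-1}\beta^t$. Thus \eqref{main-bound} is \cite[Theorem 2]{PowerHP} with the smaller coefficient $d/2$ in place of $2d^2$.

\begin{remark}[The initial radius]
\label{initial}
In \cite{PowerHP}, the symbol $\sigma_0$ denotes both the parameter in \eqref{schedule} and the radius at time $0$, and the initial term is printed as $F_{N,\sigma_0}(\bmu_0)$. The proof there uses $|\sigma_1-\sigma_0|=\sigma_0(1-\beta)$, so the radius meant in that term is $\sigma_0+b$, as in the later \cite[Theorem 1]{Prog}. If it is read as the parameter, the printed inequality can fail; see Appendix \ref{proofs}. It becomes true after adding $bC$ to the right side, by Theorem \ref{main} with $s_0=\sigma_0$ and the other radii unchanged.
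\end{remark}

For the two corollaries below, let Assumptions \ref{coercive}--\ref{rates} hold, use the schedule \eqref{schedule}, and set
\[
\nu_T:=\min_{0\le t\le T}\E\|\nabla F_{s_{t+1}}(\bmu_t)\|^2,\qquad
B:=A-F_{s_0}(\bmu_0)+\frac d2A^3\sum_{t=0}^\infty\alpha_t^2+\sigma_0C.
\]

\begin{corollary}[Convergence Rate]
\label{rate}
For every $T\ge1$,
\[
\nu_T\le B\,(\sigma_0\beta^T+b)^{-2}\Big(\sum_{t=0}^{T-1}\alpha_t\Big)^{-1}.
\]
If $f<0$ everywhere, then $B$ is bounded uniformly in $N$.
\end{corollary}

\begin{corollary}[Iteration Complexity]
\label{complexity}
Take $\alpha_t=(t+1)^{-(1/2+\gamma)}$ with $0<\gamma<1/2$, and let $\varepsilon>0$. Then $\nu_T<\varepsilon$ as soon as
\[
T>\max\Big\{2,\ \frac{(1-2\gamma)B}{b^2\varepsilon}\Big\}^{2/(1-2\gamma)}.
\]
Since $B=\mathcal{O}_N(d)$, the iteration complexity is $\mathcal{O}_N((d\varepsilon^{-1}b^{-2})^{2/(1-2\gamma)})$, uniformly in $N$ if $f<0$.
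\end{corollary}

\subsection{Convergence to a Neighborhood of the Global Maximizer}
\label{sec-global}
Let $\cS:=\{\bmu:\|\bmu-\bx^*\|_\infty\le\delta\}$. For large $N$, the gradient of the surrogate points toward this cube. The case $\sigma=b$ of the next result gives \cite[Theorem 3]{PowerHP}.

\begin{theorem}
\label{inward}
Let Assumption \ref{coercive} hold and let $\delta,b,M>0$. There is $N_{\delta,b,M}>0$ such that each $N>N_{\delta,b,M}$ admits a constant $\lambda>0$ with the following property. For all $\|\bmu\|\le M$, $\sigma\in[b,2b]$, and $1\le i\le d$,
\begin{enumerate}
\item if $\mu_i>x_i^*+\delta$, then $\sigma^2\partial_iF_\sigma(\bmu)\le-\lambda$;
\item if $\mu_i<x_i^*-\delta$, then $\sigma^2\partial_iF_\sigma(\bmu)\ge\lambda$.
\end{enumerate}
\end{theorem}

As in \cite{PowerHP}, the global guarantee is conditional on bounded iterates.

\begin{assumption}
\label{bounded}
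There are constants $N_0,M>0$ such that, for every $N>N_0$, almost surely $\|\bmu_t\|\le M$ for all $t$.
\end{assumption}

\begin{corollary}
\label{global}
Use the schedule \eqref{schedule}, and let Assumptions \ref{coercive}, \ref{rates}, and \ref{bounded} hold. If $\delta>0$ and $N>\max\{N_0,N_{\delta,b,M}\}$, then
\[
\lim_{t\to\infty}\E\big[\dist(\bmu_t,\cS)^2\big]=0.
\]
For $\alpha_t=(t+1)^{-(1/2+\gamma)}$ with $0<\gamma<1/2$, this expectation is $\mathcal{O}(t^{-(1/2+\gamma)})$. If Assumption \ref{lipschitz} also holds, then these learning rates achieve $\nu_T<\varepsilon$ within $\mathcal{O}_N((d\varepsilon^{-1}b^{-2})^{2/(1-2\gamma)})$ iterations.
\end{corollary}

\begin{remark}
This contains \cite[Corollary 3]{PowerHP}, whose iteration count also refers to the criterion $\nu_T<\varepsilon$. There, convergence of the sequence is inferred from $\nu_T\to0$. Since a minimum over time does not by itself control the sequence, we work with the distance directly. The constant in our distance bound depends on $f$ and on all the parameters, and we do not claim that it is polynomial in $d$.
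\end{remark}

\section{Conclusion}
The power transform makes the integrand of the surrogate positive. Because of this, one application of $e^y\ge1+y$ to the Gaussian density ratio replaces the smoothness analysis of GS-PowerHP and saves a factor of $4d$ in the noise term of its main theorem. Like those of \cite{PowerHP}, our results concern the unnormalized update \eqref{iteration}.

\appendix
\section{Appendix}

\subsection{Comparison with Existing Proofs}
The table uses the scaling of \eqref{iteration}. For \cite{Jang2026} we take the Gaussian kernel and the exponential transform.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Analysis & Radii & Source of the ascent inequality & Coefficient of $\sum\alpha_t^2$\\
\midrule
Xu \cite{PowerHP} & $\sigma_0\beta^t+b$ & Lipschitz gradient, then expansion & $2d^2A^3$\\
Jang et al.\ \cite{Jang2026} & fixed & Lipschitz gradient, then expansion & $d^2A^3/2$\\
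Theorem \ref{main} & arbitrary & $e^y\ge1+y$ & $dA^3/2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof Details}
\label{proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Apply $e^y\ge1+y$ in \eqref{shift}. By $0<g\le A$ and \eqref{gradient},
\begin{equation}
\label{minorant}
F_\sigma(\bmu+\sigma\bu)\ge F_\sigma(\bmu)+\langle\bu,\sigma\nabla F_\sigma(\bmu)\rangle-\tfrac12A\|\bu\|^2.
\end{equation}
Take $\sigma=s_{t+1}$, $\bmu=\bmu_t$, and $\bu=\alpha_t\bv_t$, so that the left side is $F_{s_{t+1}}(\bmu_{t+1})$. For the three terms on the right, we have in turn:
\begin{itemize}
\item $F_{s_{t+1}}(\bmu_t)\ge F_{s_t}(\bmu_t)-C|s_{t+1}-s_t|$ by \eqref{surrogate}, since $g$ is $NAL_f$-Lipschitz and $\E\|\bZ\|\le\sqrt d$;
\item $\E[\bv_t\mid\bmu_t]=s_{t+1}\nabla F_{s_{t+1}}(\bmu_t)$ by \eqref{gradient};
\item $\E\|\bv_t\|^2\le A^2\E\|\bZ\|^2=A^2d$ by convexity of $\|\cdot\|^2$.
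\end{itemize}
Hence
\[
\E F_{s_{t+1}}(\bmu_{t+1})-\E F_{s_t}(\bmu_t)\ge\alpha_ts_{t+1}^2\E\|\nabla F_{s_{t+1}}(\bmu_t)\|^2-\frac d2A^3\alpha_t^2-C|s_{t+1}-s_t|.
\]
Summed over $0\le t<T$, the left side is $\E F_{s_T}(\bmu_T)-F_{s_0}(\bmu_0)\le A-F_{s_0}(\bmu_0)$. This is \eqref{main-bound}.
\end{proof}

\begin{proof}[\textbf{Example for Remark \ref{initial}}]
Take $d=N=b=T=1$, $\mu_0=0$, and $f(x)=\min\{x,-2x\}$. Assumptions \ref{coercive} and \ref{lipschitz} hold, $A=1$, and
\[
\kappa:=F_1'(0)=\frac1{\sqrt{2\pi}}\int_0^\infty z\,(e^{-2z}-e^{-z})\,e^{-z^2/2}\,dz<0.
\]
As $\sigma_0\to0$, the left side of \cite[Theorem 2]{PowerHP} tends to $\alpha_0\kappa^2$. If the initial term has radius $\sigma_0$, then $F_{\sigma_0}(0)\to1$ and the right side tends to $2\alpha_0^2$. With that reading, the inequality fails for $0<\alpha_0<\kappa^2/2$ and small $\sigma_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{rate}}]
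The radii are non-increasing, so the left side of \eqref{main-bound} is at least $\nu_Ts_T^2\sum_{t<T}\alpha_t$. The right side is at most $B$. If $f(\bx^*)<0$, then $A\le1$ and $NA\le1/|f(\bx^*)|$, which bounds $B$ independently of $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{complexity}}]
Put $q:=1/2-\gamma$. Since $T^q>2$, we have $\sum_{t<T}\alpha_t\ge\int_1^Tx^{q-1}dx\ge T^q/(2q)$. Corollary \ref{rate} then gives $\nu_T\le2qB/(b^2T^q)<\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{inward}}]
By Assumption \ref{coercive}, $a:=\sup_{\bx\notin\cS}f(\bx)<f(\bx^*)$. Choose $\eta>0$ and a ball $U$ centered at $\bx^*$, with radius in $(0,\delta/2]$, on which $f\ge a+\eta$. The Gaussian density is positive and jointly continuous in $(\bx,\bmu,\sigma)$. So there is $p>0$ with $\mathbb{P}(\bmu+\sigma\bZ\in U)\ge p$ for all $\|\bmu\|\le M$ and $\sigma\in[b,2b]$. None of $a,\eta,p$ depends on $N$.

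Suppose $\mu_i>x_i^*+\delta$, and put $\bm{X}:=\bmu+\sigma\bZ$. By \eqref{gradient}, $\sigma^2\partial_iF_\sigma(\bmu)=\E[\sigma Z_i\,g(\bm{X})]$. If $Z_i>0$, then $\bm{X}\notin\cS$ and $g(\bm{X})\le e^{Na}$. If $\bm{X}\in U$, then $\sigma Z_i\le-\delta/2$ and $g(\bm{X})\ge e^{N(a+\eta)}$. In all other cases the integrand is non-positive. Since $\E\max\{\sigma Z_i,0\}\le\sigma/2\le b$,
\[
\sigma^2\partial_iF_\sigma(\bmu)\le e^{Na}\Big(b-\frac{\delta p}{2}e^{N\eta}\Big)=:-\lambda.
\]
We have $\lambda>0$ for $N>N_{\delta,b,M}:=\eta^{-1}\log(1+2b/(\delta p))$. If $\mu_i<x_i^*-\delta$, the same argument applies with $-Z_i$ in place of $Z_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{global}}]
Let $\bm{\pi}_t$ be the point of $\cS$ nearest to $\bmu_t$. Put $\bw_t:=\bmu_t-\bm{\pi}_t$ and $D_t:=\E\|\bw_t\|^2$. By Assumption \ref{bounded}, $\|\bw_t\|\le R:=M+\|\bx^*\|$ almost surely. Set $c:=2\lambda/R$ and $H:=4b^2A^2d$, and take $t$ large enough that $s_{t+1}\le2b$ and $c\alpha_t\le1$ from then on.

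The $i$th coordinate of $\bw_t$ is positive if $\mu_{t,i}>x_i^*+\delta$, negative if $\mu_{t,i}<x_i^*-\delta$, and zero otherwise. Theorem \ref{inward} therefore gives
\[
\big\langle\bw_t,\ s_{t+1}^2\nabla F_{s_{t+1}}(\bmu_t)\big\rangle\le-\lambda\|\bw_t\|_1\le-\frac\lambda R\|\bw_t\|^2.
\]
Also, $\|\bw_{t+1}\|\le\|\bmu_{t+1}-\bm{\pi}_t\|=\|\bw_t+\alpha_ts_{t+1}\bv_t\|$. Square this and take expectations. The mean and second moment of $\bv_t$, found in the proof of Theorem \ref{main} without Assumption \ref{lipschitz}, yield
\begin{equation}
\label{recursion}
D_{t+1}\le(1-c\alpha_t)D_t+H\alpha_t^2.
\end{equation}
For any $\xi>0$, eventually $H\alpha_t\le c\xi$, and then $D_{t+1}-\xi\le(1-c\alpha_t)(D_t-\xi)$. Since $\sum\alpha_t=\infty$, it follows that $\limsup D_t\le\xi$. Hence $D_t\to0$.

Now let $\alpha_t=(t+1)^{-(1/2+\gamma)}$. For all $t$ from some large $t_0$ on, we also have $\alpha_{t+1}/\alpha_t\ge1-1/(t+2)\ge1-c\alpha_t/2$. Put $Q:=\max\{2H/c,\ D_{t_0}/\alpha_{t_0}\}$. If $t\ge t_0$ and $D_t\le Q\alpha_t$, then \eqref{recursion} gives
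\[
D_{t+1}\le Q\alpha_t(1-c\alpha_t/2)\le Q\alpha_{t+1}.
\]
By induction, $D_t\le Q\alpha_t$ for all $t\ge t_0$. The last assertion is Corollary \ref{complexity}.
\end{proof}

\end{document}
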